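# Instance-Optimal MCMC to Estimate the Gibbs Partition Function with Uneven Relaxation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** MCMC estimators of a Gibbs partition function run one Markov chain at each of many temperatures, and these chains can have very different speeds. Known cost bounds involve the largest relaxation time, the sum of the relaxation times, or the trace variances of a particular estimator. We ask which function of the chains is the right one. We show that it is a single number $\mathcal D$, defined from their Dirichlet forms.

1. Given only a weak bound on the relaxation times, an adaptive form of simulated tempering reaches relative error $\varepsilon$ with leading cost $O((\mathcal D^2+1)/\varepsilon^2)$.
2. On every instance, every black-box algorithm that runs the chains in equilibrium needs $\Omega(\mathcal D^2/\varepsilon^2)$ steps as $\varepsilon\to0$.
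3. For every density of states and every list of relaxation times, we give an explicit formula for the worst-case $\mathcal D$, up to absolute constants and an endpoint term. The matching lower bound holds for all black-box algorithms.

Up to a constant, $\mathcal D^2$ never exceeds the cost coefficient of the paired product estimator, and it can be smaller by an unbounded factor.

## 1 Introduction

The partition function of a Gibbs distribution gives free energies in physics, marginal likelihoods in statistics, and counts in combinatorics. Rigorous MCMC estimators connect an easy distribution to the target through a *cooling schedule* and run a Markov chain at each temperature. Their cost is the total number of Markov chain steps.

Haddadan, Zhuang, Cousins and Upfal [1] showed that, at high precision, this cost need not depend on loose *a priori* bounds on mixing. It is governed by the chains themselves, through the *relative trace variances* of the estimators. They also noted that their product chain pays for the slowest temperature once for every point of the schedule. They suggested that further progress would need estimators with smaller ranges and trace variances.

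This raises a question that has no counterpart for independent samples. *Given the chains, how small can the trace variance be made by any choice of temperatures, run lengths and estimator?* The answer might involve the maximum of the relaxation times, their sum, or the sum of their square roots. We show that in general it is none of these. We identify the right quantity and give an algorithm that attains it without knowing it.

### 1.1 Preliminaries and Prior Work

Let $\Omega$ be finite, let $H:\Omega\to[0,\infty)$, and let $\pi_0$ be a distribution of full support. Fix a *grid* $0=\beta_0<\dots<\beta_\ell$ and put
$$Z_i=\sum_x\pi_0(x)e^{-\beta_iH(x)},\qquad \pi_i(x)=\frac{\pi_0(x)e^{-\beta_iH(x)}}{Z_i},\qquad Q=Z_\ell .$$
For $i\ge1$, let $P_i$ be an irreducible $\pi_i$-reversible chain with nonnegative spectrum, such as Glauber dynamics or any lazy reversible chain. Its relaxation time is $\tau_i$. The chain $P_0$ draws independently from $\pi_0$, so $\tau_0=1$. We call $(\pi_0,H,P_1,\dots,P_\ell)$ an *instance*.

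A *step* either draws from $\pi_0$ or applies some $P_i$ to a state seen earlier. Algorithms are black-box. They see states and energies, but are given neither the transition probabilities nor $\pi_0$, which plays the role of the unknown density of states. Our own algorithm looks only at energies.

**Problem 1.** Given $T\ge1$ and $\varepsilon,\delta\in(0,\frac14]$, output $\hat Q$ such that $|\hat Q/Q-1|\le\varepsilon$ with probability at least $1-\delta$, on every instance satisfying
$$\tau_i\le T\quad\text{and}\quad Z_{i+1}\ge Z_i/2\qquad\text{for all }i. \tag{1}$$
We call such an algorithm *valid*.

The second condition says that the grid is fine. Spacing $\ln 2/H_{\max}$ suffices. If $H$ takes values in $\{0\}\cup[1,H_{\max}]$ and $q\ge\ln(1/Q)$ is known, an explicit grid of $O(q\log H_{\max})$ points also suffices [6, Thm. 11]. The grid is only a menu, to which any other schedule may be added.

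**Cooling Schedules and the Paired Product Estimator.** Huber's paired product estimator (PPE) [4] uses $f_i=e^{-(\beta_{i+1}-\beta_i)H/2}$ and $g_i=1/f_i$, which satisfy $Q=\prod_i\pi_i(f_i)/\pi_{i+1}(g_i)$. The two functions have the same relative variance $r_i$, under $\pi_i$ and $\pi_{i+1}$ respectively. With independent samples, $O(q\varepsilon^{-2}\log H_{\max})$ draws suffice [3–6], even non-adaptively [7]. Bennett [24] found the best bridge between two temperatures, and Micaletto [8] gives matching finite-sample bounds for multistate estimators in terms of overlaps.

**Estimators Built from Traces.** The relative trace variance $\mathrm{Reltrv}^k[f]$ is the relative variance of the average of $f$ over a stationary trace of length $k$ [1, 2]. We write
$$\sigma_{\rm rel}(f)^2=\lim_{k\to\infty}k\,\mathrm{Reltrv}^k[f].$$
This is $O(\tau\,\mathrm{Reltrv}^{\tau}[f])$ for a chain with relaxation time $\tau$ [1, Lemma 2.1]. In [1], ParallelTraceGibbs averages each $f_i$ and $g_i$ separately. SuperChainTraceGibbs averages $F=\bigotimes f_i$ and $G=\bigotimes g_i$ along a product chain.

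Ju, Liu and Yin [9] bound the cost by a sum of relaxation times. Continuous annealing has been analyzed through thermodynamic length and related actions [10–12]. These analyses concern particular estimators.

**Simulated Tempering and Optimal Design.** Our basic estimator is classical. It is simulated tempering [13, 14] with Gibbs updates of the temperature [16], cut into tours as by Geyer and Thompson [15]. Weights for such chains have been tuned using diffusion approximations [17, 18], and tempering is known to bypass some slow modes [19].

We borrow the duality of Elfving [20] and the greedy method of Wynn [21] from experimental design. The perturbation in our instance lower bound follows efficiency theory for a single reversible chain [22]. The threshold test functions in Theorem 3.2 are in the spirit of Hardy inequalities [25]. To our knowledge, the optimality theorems and the formula in §3.2 are new.

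### 1.2 Our Main Contributions

- We define the *tempering distance* $\mathcal D$ and show that it lower-bounds the trace variances of the estimators in [1] (Lemma 2.1).
- We compute the variance of a tempering tour exactly. With the best weights, cost times relative variance is at most $(\sqrt2\,\mathcal D+2)^2$ (Theorem 2.2).
- We learn good weights from the chains. The weak bound $T$ and the grid size enter only a lower-order term, and no range of an estimator appears (Theorem 2.4).
- We prove a matching lower bound on every instance, for algorithms that run the chains in equilibrium (Theorem 3.1).
- We determine how the worst-case cost depends on $(\tau_1,\dots,\tau_\ell)$, with a lower bound against all valid algorithms (Theorem 3.2).

## 2 Algorithms

All proofs are in the appendix.

**Notation.** We write $\pi_i(\phi)$ and $\mathbb V_i(\phi)$ for the mean and variance under $\pi_i$, and $|w|=\sum_iw_i$. The Dirichlet form of $P_i$ is
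$$\mathcal E_i(\phi)=\tfrac12\sum_{x,y}\pi_i(x)P_i(x,y)\,(\phi(x)-\phi(y))^2 .$$
Thus $\mathbb V_i/\tau_i\le\mathcal E_i\le\mathbb V_i$ and $\mathcal E_0=\mathbb V_0$. The asymptotic variance of $h$ along $P_i$ is $\sigma_i(h)^2$. Implied constants are absolute unless stated otherwise.

### 2.1 The tempering distance and Tour

**Definition 2.1 (Tempering distance).**
$$\mathcal D=\max\bigl\{\pi_\ell(\phi)-\pi_0(\phi)\ :\ \phi:\Omega\to\mathbb R,\ \ \mathcal E_i(\phi)\le1\text{ for all }0\le i\le\ell\bigr\}.$$

So $\mathcal D$ is large only if some observable changes greatly between the endpoints and moves slowly under *every* chain. Adding a temperature can only decrease $\mathcal D$, however slow its chain is. Taking $\phi$ to be twice an indicator gives $\mathcal D\ge2\|\pi_0-\pi_\ell\|_{\rm TV}$. Hence $\mathcal D\ge1$ unless the endpoints are already close.

**Lemma 2.1.**

(a) Minimize $\sum_i\sigma_i(h_i)$ over all functions with $\pi_i(h_i)=0$ and $\sum_ih_i\pi_i=\pi_\ell-\pi_0$. The minimum lies between $\mathcal D$ and $\sqrt2\,\mathcal D$.

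(b) For the PPE on any schedule contained in the grid, and for any weights in the product chain,
$$\mathcal D\le\sum_i\bigl(\sigma_{\rm rel}(f_i)+\sigma_{\rm rel}(g_i)\bigr),\qquad \mathcal D\le\sigma_{\rm rel}(F)+\sigma_{\rm rel}(G),\qquad \mathcal D^2\le4\sum_i\tau_i\sum_ir_i .$$

The best functions $h_i$ in (a) depend on the whole state and on the transition probabilities, so a black-box algorithm cannot simply evaluate them. It does not need to. It suffices to replace the product of the chains by a mixture.

> **Algorithm 1: Tour$(u_0,\dots,u_\ell)$**
>
> 1. Draw $x\sim\pi_0$ and set $Y\gets0$.
> 2. Draw a label $i$ with probability proportional to $u_ie^{-\beta_iH(x)}$.
> 3. If $i=0$, return $Y$. If $i=\ell$, increase $Y$ by one.
> 4. Move $x$ by one step of $P_i$ and go to line 2.

For positive $u$, let $w_i=u_iZ_i$. Let $N$ be the number of labels drawn, which equals the number of steps. Define
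$$R(w)=\sup_\phi\Bigl\{2\bigl(\pi_\ell(\phi)-\pi_0(\phi)\bigr)-\sum_iw_i\mathcal E_i(\phi)\Bigr\},\qquad \Psi(w)=R(w)+\frac1{w_0}.$$

**Theorem 2.2 (Mean and variance of Tour).** The expected number of times that label $i$ is drawn at state $x$ is $w_i\pi_i(x)/w_0$. In particular $u_0Y/u_\ell$ is unbiased for $Q$. Moreover
$$\frac{\mathbb E[Y(Y-1)]}{\mathbb E[Y]^2}=2w_0\Psi(w),\qquad \mathbb E[N]\,\mathbb V_{\rm rel}[Y]=|w|\Bigl(2R(w)+\frac1{w_0}+\frac1{w_\ell}\Bigr). \tag{2}$$
The infimum of $\mathbb E[N]\,\mathbb V_{\rm rel}[Y]$ over $u$ is at most $(\sqrt2\,\mathcal D+2)^2$.

### 2.2 Learning the weights: TourGibbs

By (2), $\Psi$ can be estimated from tours. The next lemma shows that it can be reduced greedily.

**Lemma 2.3.** $\Psi$ is nonincreasing in each coordinate. For every positive $w$ there is an index $i$ such that
$$\Psi(w+he_i)\le\Psi(w)-\frac{h\,\Psi(w)^2}{2(\mathcal D+1)^2}\qquad\text{for all }0\le h\le w_i .$$

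Let $C$ be a large absolute constant, and set
$$n=\ell+1,\qquad \Lambda=\Bigl\lceil CTn^2\ln\frac{Tn}{\varepsilon}\Bigr\rceil,\qquad M=\Bigl\lceil\frac{Cn^2\Lambda}{\varepsilon}\ln\frac{\Lambda}{\varepsilon\delta}\Bigr\rceil .$$
A *batch* with parameters $(j,v)$ runs $M$ independent tours on the temperatures $0,\dots,j$, with $u_i=v_i/\hat Z_i$. Each tour is cut off after $\Lambda$ labels, and $Y$ counts the label $j$. With bars denoting sample means, the batch reports
$$\hat z=\frac{u_0}{u_j}\,\overline Y,\qquad \hat S=\min\Bigl\{\Lambda,\ \frac{n\,\overline{Y(Y-1)}}{2v_0\overline Y^{\,2}}\Bigr\}.$$
If $\overline Y=0$, the whole algorithm stops and returns $0$.

> **Algorithm 2: TourGibbs$(T,\varepsilon,\delta)$**
>
> 1. *Normalize.* Set $\hat Z_0\gets1$. For $j=1,\dots,\ell$: set $\hat Z_j\gets\hat Z_{j-1}$, run a batch $(j,v)$ with $v=(n,1,\dots,1,n)$, and set $\hat Z_j\gets\hat z$.
> 2. *Allocate.* Set $v\gets(n,1,\dots,1,n)$. Repeat $n$ times: run a batch $(\ell,v+e_i)$ for every $i$, and replace $v$ by the candidate with the smallest $\hat S$.
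> 3. *Estimate.* Let $\hat S$ be the value reported for the final $v$. Run one batch $(\ell,v)$ with $\lceil C(\hat S+\Lambda\varepsilon)\varepsilon^{-2}\ln(4/\delta)\rceil$ tours in place of $M$, and return its $\hat z$.

**Theorem 2.4 (Efficiency and correctness of TourGibbs).** TourGibbs is valid. Its expected number of steps is
$$O\Bigl(\frac{\mathcal D^2+1}{\varepsilon^2}\ln\frac1\delta\ +\ \frac{T\ell^6}{\varepsilon}\ln^2\frac{T\ell}{\varepsilon\delta}\Bigr).$$

The proof uses the promise $\tau_i\le T$ only through its consequence
$$\pi_j(\phi^2)\le2nT\Bigl(\pi_0(\phi^2)+\sum_{i=1}^j\mathcal E_i(\phi)\Bigr)\qquad\text{for all }j\text{ and }\phi. \tag{3}$$
So any $T$ satisfying (3) may be used, even if individual chains are far slower.

Table 1 compares leading terms. By Lemma 2.1, $\mathcal D^2$ is at most a constant times each earlier entry.

| Method | Coefficient of $\varepsilon^{-2}$ |
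|---|---|
| PPE with approximate samples and mixing bounds $T_i$ [5] | $\ln(\ell/\varepsilon)\sum_iT_i$ |
| ParallelTraceGibbs [1] | $\ell^2\sum_i\tau_i\bigl(\mathrm{Reltrv}^{\tau_i}[f_i]+\mathrm{Reltrv}^{\tau_i}[g_{i-1}]\bigr)$ |
| SuperChainTraceGibbs [1] | $\ell\max_i\tau_i$ |
| PPE with the best run lengths | $\bigl(\sum_i[\sigma_{\rm rel}(f_i)+\sigma_{\rm rel}(g_i)]\bigr)^2$ |
| TourGibbs | $\mathcal D^2+1$ |

*Table 1: Leading terms at constant $\delta$. The first and third rows assume $\sum_ir_i=O(1)$.*

## 3 Lower Bounds and Examples

### 3.1 Optimality on every instance

**Definition 3.1 (Equilibrium cost).** The *equilibrium cost* $N^{\rm eq}$ of an algorithm on an instance is the least sum $n_0+\dots+n_\ell$ such that, in expectation, the algorithm makes at most $n_0$ draws from $\pi_0$ and at most $n_i\pi_i(x)$ steps of $P_i$ from each state $x$.

For stationary traces, and for tours, $N^{\rm eq}$ equals the expected number of steps. A trace with an arbitrary start and a stopping-time length adds only an instance-dependent constant, by optional stopping applied to the Poisson equation. The same holds for a trace of the product chain or of parallel tempering. So for any method built from a bounded number of such traces, $N^{\rm eq}$ is asymptotic to the number of steps. This includes both algorithms of [1]. The data may be processed in any way.

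**Theorem 3.1.** Fix $\delta$ and an instance for which the inequalities (1) are strict. Every valid algorithm satisfies
$$\liminf_{\varepsilon\to0}\ \varepsilon^2N^{\rm eq}\ \ge\ \frac{\mathcal D^2}{2}\ln\frac1{2.4\,\delta},$$
while TourGibbs satisfies $\limsup_{\varepsilon\to0}\varepsilon^2N^{\rm eq}=O((\mathcal D^2+1)\ln(1/\delta))$.

Also, if an estimator $\hat Q$ uses a bounded number of steps and is unbiased under (1), then $N^{\rm eq}\,\mathbb V_{\rm rel}[\hat Q]\ge\mathcal D^2$.

For large $\mathcal D$, counting visits in a well-weighted tour is therefore within a factor $2+o(1)$ of every such unbiased estimator.

### 3.2 Dependence on the relaxation times

We now fix only the relaxation times and let the chains be worst-case. For values $E\ge E'$ of $H$, define the *price* of the energy window between them by
$$p(E,E')=\min_i\sqrt{\frac{\tau_i}{\min\{\pi_i(H\ge E),\ \pi_i(H\le E')\}}}\ .$$
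Informally, $p^2$ is the time that the best single chain needs to see both ends of the window.

**Definition 3.2 (Window length).** Let $\mathcal L$ be the minimum of $\sum_{k=1}^mp(E_{k-1},E_k)$ over all sequences $E_0>\dots>E_m$ of values of $H$, where $E_0$ and $E_m$ are the largest medians of $H$ under $\pi_0$ and $\pi_\ell$.

**Theorem 3.2.** Fix $\pi_0$, $H$, the grid, and $\tau_1,\dots,\tau_\ell\ge1$ satisfying (1).

(a) All chains with these relaxation times have $\mathcal D\le4\mathcal L+6\sqrt{\tau_\ell}$.

(b) Let $P_i$ resample from $\pi_i$ with probability $1/\tau_i$ and otherwise stay put. Then $\mathcal D\ge\mathcal L/144-2\sqrt{\tau_\ell}$.

(c) If $\mathcal L\ge576\sqrt{\tau_\ell}$, every valid algorithm takes $\Omega(\mathcal L^2\varepsilon^{-2}\ln(1/\delta))$ expected steps on the chains in (b). This holds for all $\varepsilon,\delta\le\frac14$, even if the algorithm is told the $\tau_i$.

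Thus square roots of relaxation times are added over *energy windows*, and each window is charged to its cheapest chain. A slow temperature contributes nothing if its neighbours cover its energies more cheaply. Part (c) has no equilibrium restriction.

### 3.3 Two examples

**(A) One slow spin.** Take any system $(\Omega',\pi_0',H')$ with $\beta_\ell=1$, and let $\mathcal D'$ be its tempering distance under independent sampling. Add a spin $s\in\{0,1\}$, independent and uniform under $\pi_0$, and put $H=H'+s$. Use a fine grid. For $i\ge1$, let $P_i$ always resample the first coordinate and resample $s$ with probability $1/\tau$. Then $\tau_i=\tau$ for all $i\ge1$.

**Proposition 3.3.** In this example, every schedule has $\sum_i(\sigma_{\rm rel}(f_i)+\sigma_{\rm rel}(g_i))\ge\sqrt\tau/5$. However, $\mathcal D\le2\mathcal D'+1$, and (3) holds with $T=4$.

So the cost of the PPE grows at least linearly in $\tau$, while the bound for TourGibbs does not depend on $\tau$.

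**(B) The Ising model.** It is suggested in [1] that using all the dependent states of a trace might save a factor as large as the mixing time. For Glauber dynamics, black-box algorithms face a quadratic barrier.

**Proposition 3.4.** Fix $\beta_\ell>0$ and $\Delta$. Consider a graph with $m$ edges and maximum degree $\Delta$. Let $H$ count disagreeing edges, let $\pi_0$ be uniform, and let the $P_i$ be Glauber dynamics on a fine grid. Suppose $T\ge2\max_i\tau_i$. For $m\ge m_0$ and $\varepsilon\le\varepsilon_0$, every valid algorithm takes at least $c\,m^2\varepsilon^{-2}\ln(1/\delta)$ expected steps. The positive constants $m_0,\varepsilon_0,c$ depend only on $\beta_\ell$ and $\Delta$.

By comparison, $O(m\varepsilon^{-2}\log m)$ independent samples suffice at constant $\delta$ [6].

## 4 Conclusions: advantages and limitations

The high-precision cost of estimating a partition function from equilibrium traces is governed by the tempering distance. A mixture of the chains attains it, and the mixture weights can be learned at lower-order cost. This removes both limitations recorded in [1]: the dependence on relative ranges and the charge $\ell\max_i\tau_i$.

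**Limitations.** The factor $\ell^6$ in Theorem 2.4 is not optimized, and we claim optimality only for the leading term. Theorem 3.1 bounds equilibrium cost. Splitting methods deliberately oversample rare states and can beat trace variances [26], and we bound their number of steps only in Theorem 3.2 and Proposition 3.4. None of our lower bounds applies to algorithms that read the structure of the model. We have not run experiments.

## A Appendix

### A.1 Proof of Lemma 2.1

For a function $h$ with $\pi_i(h)=0$, let $\|h\|_{-i}^2=\langle h,(I-P_i)^{-1}h\rangle_{\pi_i}$. Then $\sigma_i(h)^2=2\|h\|_{-i}^2-\mathbb V_i(h)$. Since the spectrum is nonnegative,
$$\|h\|_{-i}\le\sigma_i(h)\le\sqrt2\,\|h\|_{-i},\qquad \|h\|_{-i}^2\le\tau_i\mathbb V_i(h).$$

(a) Each $\sqrt{\mathcal E_i}$ is a norm on functions modulo constants. Its dual norm at the signed measure $h\pi_i$ is $\|h\|_{-i}$. The dual of a maximum of norms is the infimal convolution of the duals. Hence $\mathcal D=\min\sum_i\|h_i\|_{-i}$ over the stated decompositions, and (a) follows.

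(b) Put $\tilde f_i=f_i/\pi_i(f_i)-1$ and $\tilde g_i=g_i/\pi_{i+1}(g_i)-1$. Both $(1+\tilde f_i)\pi_i$ and $(1+\tilde g_i)\pi_{i+1}$ equal the Gibbs distribution at the midpoint temperature. So
$$\pi_\ell-\pi_0=\sum_i\bigl(\tilde f_i\pi_i-\tilde g_i\pi_{i+1}\bigr). \tag{4}$$
Therefore $\mathcal D\le\sum_i(\|\tilde f_i\|_{-i}+\|\tilde g_i\|_{-(i+1)})$. This gives the first inequality, and Cauchy–Schwarz gives the third.

Now let the product chain update coordinate $i$ with probability $\omega_i$. The centered functions of single coordinates form orthogonal invariant subspaces, and $F/\mathbb E F$ projects to $\tilde f_i$ on the $i$th. Hence
$$\sigma_{\rm rel}(F)^2\ge\sum_i\frac{\|\tilde f_i\|_{-i}^2}{\omega_i}\ge\Bigl(\sum_i\|\tilde f_i\|_{-i}\Bigr)^2 .$$
The same holds for $G$, which gives the second inequality. ∎

### A.2 Analysis of Tour

Put $\mu=\sum_iw_i\pi_i$. At state $x$, label $i$ has probability $w_i\pi_i(x)/\mu(x)$. Until it stops, the tour moves by the strictly substochastic kernel
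$$K(x,y)=\frac1{\mu(x)}\sum_{i\ge1}w_i\pi_i(x)P_i(x,y).$$
This kernel is self-adjoint and positive semidefinite in $L^2(\mu)$. Define $\mathcal A_0(\phi)=\pi_0(\phi^2)$ and $\mathcal A_i=\mathcal E_i$ for $i\ge1$. Then
$$\langle\phi,(I-K)\phi\rangle_\mu=\sum_iw_i\mathcal A_i(\phi)=w_0\pi_0(\phi)^2+\sum_iw_i\mathcal E_i(\phi). \tag{5}$$

**Proof of Theorem 2.2.** We have $\mu K=\mu-w_0\pi_0$. So the expected occupation measure is $\pi_0(I-K)^{-1}=\mu/w_0$. This proves the first claim, and gives $\mathbb E Y=w_\ell/w_0$ and $\mathbb E N=|w|/w_0$.

Let $b=\pi_\ell/\mu$. By (5),
$$\langle b,(I-K)^{-1}b\rangle_\mu=\sup_\phi\Bigl\{2\pi_\ell(\phi)-\sum_iw_i\mathcal A_i(\phi)\Bigr\}=R(w)+\sup_{c\in\mathbb R}\{2c-w_0c^2\}=\Psi(w). \tag{6}$$
The middle equality holds because the expression defining $R$ is unchanged by adding a constant to $\phi$. So $c=\pi_0(\phi)$ can be optimized separately.

A tour started from $\pi_\ell$ instead of $\pi_0$ draws the label $\ell$ on average $\pi_\ell\bigl((I-K)^{-1}w_\ell b\bigr)=w_\ell\Psi$ times. In an ordinary tour, the states reached just after a label $\ell$ have expected counting measure $(w_\ell/w_0)\pi_\ell P_\ell=(w_\ell/w_0)\pi_\ell$. By the Markov property,
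$$\mathbb E\binom Y2=\frac{w_\ell^2}{w_0}\,\Psi .$$
Both identities in (2) follow.

The expression defining $R$ is affine in $w$ and concave in $\phi$. By the minimax theorem on the simplex,
$$\min_{|w|=1}R(w)=\sup_\phi\bigl\{2(\pi_\ell(\phi)-\pi_0(\phi))-\max_i\mathcal E_i(\phi)\bigr\}=\mathcal D^2 .$$
Let $w^*$ be a minimizer, and let positive weights decrease to $\sqrt2\,\mathcal D\,w^*+e_0+e_\ell$. The function $R$ is nonincreasing and homogeneous of degree $-1$. So in the limit both factors on the right of the second identity in (2) are at most $\sqrt2\,\mathcal D+2$. ∎

**Proof of Lemma 2.3.** Monotonicity is clear from (6). Let $A_i$ be the matrix of $\mathcal A_i$, let $W=\sum_iw_iA_i$, and let $\phi=W^{-1}\pi_\ell$. By (6) and Definition 2.1,
$$\Psi(w)=\pi_\ell^{\top}W^{-1}\pi_\ell=\pi_\ell(\phi)\le\pi_0(\phi)+\mathcal D\max_i\sqrt{\mathcal E_i(\phi)}\le(\mathcal D+1)\max_i\sqrt{\mathcal A_i(\phi)} .$$
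Choose $i$ attaining the last maximum. For $h\le w_i$, the spectrum of $hW^{-1/2}A_iW^{-1/2}$ lies in $[0,1]$, where $(1+s)^{-1}\le1-s/2$. Therefore $\Psi(w+he_i)\le\Psi(w)-\frac h2\mathcal A_i(\phi)$. ∎

### A.3 Analysis of TourGibbs

**Proof of Theorem 2.4.**

*Step 1: inequality (3).* Since $H\ge0$ and $Z_{i+1}\ge Z_i/2$, we have $|\pi_{i+1}/\pi_i-1|\le1$. Hence $|\pi_{i+1}(\phi)-\pi_i(\phi)|\le\sqrt{\mathbb V_i(\phi)}$, and
$$\sqrt{\pi_j(\phi^2)}\le|\pi_0(\phi)|+\sum_{i=0}^j\sqrt{\mathbb V_i(\phi)}\le\sqrt{2\mathcal A_0(\phi)}+\sum_{i=1}^j\sqrt{T\mathcal E_i(\phi)} .$$
Cauchy–Schwarz gives (3).

*Step 2: tour lengths.* Every batch has $v_i\ge1$, $v_0,v_j\in[n,2n]$, $|v|\le4n$ and $w_0=v_0$. Call a batch *calibrated* if $Z_i/\hat Z_i\in[\frac14,2]$ for all $i\le j$. In a calibrated batch, the uncut tours satisfy
$$w_i\ge\tfrac14,\qquad |w|\le8n,\qquad \mathbb EN\le8,\qquad \mathbb EY\in[\tfrac18,4].$$
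By (3) and (5), $\|\phi\|_\mu^2\le B\langle\phi,(I-K)\phi\rangle_\mu$ with $B=64Tn^2$. So $\|K\|\le1-1/B$, and
$$\Pr(N>k)=\langle\pi_0/\mu,K^k1\rangle_\mu\le\sqrt{|w|/w_0}\;e^{-k/B}\le3e^{-k/B}.$$
Cutting off at $\Lambda$ changes $\mathbb EY$ and $\mathbb E[Y(Y-1)]$ by at most $\mathbb E[N^2;N>\Lambda]\le c\varepsilon/n$. Here $c$ can be made any small constant by increasing $C$.

Put $S=n\Psi(w)$. Then $S\ge n/w_0\ge\frac12$. By (6), also $S\le nB/w_j\le\Lambda$.

*Step 3: one batch.* Bernstein's inequality says that the average of $M$ independent copies of a variable in $[0,a]$ with mean $\nu$ deviates from $\nu$ by at most $\sqrt{2a\nu t/M}+at/M$, except with probability $2e^{-t}$.

Take $t=4\ln(\Lambda/\varepsilon\delta)$ and $\zeta=2/(n\sqrt C)$, so that $t/M\le\zeta^2\varepsilon/\Lambda$. For $Y$, with $a=\Lambda$, the error is $O(\zeta)$. For $Y(Y-1)$, we have $a=\Lambda^2$ and $\nu\le64S$ by (2), so the error is $O(\zeta(S+\Lambda\varepsilon))$. Combining these with (2) and Step 2, for large $C$ a calibrated batch satisfies
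$$\frac{Z_j}{\hat z}\in[\tfrac12,2],\qquad |\hat S-S|\le\frac{S+\Lambda\varepsilon}{32n}, \tag{7}$$
except with probability $\varepsilon\delta/(4n^2\Lambda^2)$.

As long as (7) holds, the next batch is calibrated, because $Z_j/Z_{j-1}\in[\frac12,1]$. Lines 1 and 2 run at most $2n^2$ batches. So all of them satisfy (7), except with probability $\varepsilon\delta/(2\Lambda^2)$. Assume this in Steps 4 and 5.

*Step 4: allocation.* Let $U=(\mathcal D+1)^2+\Lambda\varepsilon$. Increasing $v_i$ by one increases $w_i$ by $Z_i/\hat Z_i\in[\frac12,w_i]$. By Lemma 2.3, every candidate has value at most the current $S$, and some candidate has value at most $S-S^2/(4nU)$. If $S\ge U$, then by (7) the chosen candidate has value
$$S'\le S-\frac{S^2}{4nU}+\frac{S}{8n}\le S-\frac{S^2}{8nU},$$
so $1/S'\ge1/S+1/(8nU)$. Since $S$ never increases, $S\le8U$ after $n$ rounds.

*Step 5: estimation.* By (7), $\hat S+\Lambda\varepsilon$ is within a factor $2$ of $S+\Lambda\varepsilon$. A cut tour has $Y\le\Lambda$ and $\mathbb E[Y^2]=O(S)$. By Bernstein's inequality, $O((S/\varepsilon^2+\Lambda/\varepsilon)\ln(4/\delta))$ tours give error at most $\varepsilon/16$ with probability $1-\delta/2$. Line 3 runs at least this many. The cutoff bias is at most $\varepsilon/16$, and the uncut mean is at least $\frac18$. This proves validity.

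*Step 6: cost.* Until (7) first fails, each tour costs at most $8$ steps in expectation, and there are $O(n^2M+U\varepsilon^{-2}\ln(1/\delta))$ tours. After a failure there are $O(n^2M+\Lambda\varepsilon^{-2}\ln(1/\delta))$ tours of at most $\Lambda$ steps each. Multiplied by the failure probability, these contribute $O(n^2M)$. Substituting $M$ and $U$ gives the stated bound. ∎

### A.4 Proof of Theorem 3.1

We use the following form of [23, Lemma 1], treating each pair $(i,x)$ as an arm. Suppose two instances have mutually absolutely continuous transition laws $P_i(x,\cdot)$ and $P_i'(x,\cdot)$, and no output is $\varepsilon$-accurate for both. Let $N_{i,x}$ count the steps of $P_i$ from $x$. Then a valid algorithm satisfies, on the first instance,
$$\sum_{i,x}\mathbb E[N_{i,x}]\ \mathrm{KL}\bigl(P_i(x,\cdot)\,\|\,P_i'(x,\cdot)\bigr)\ge\ln\frac1{2.4\,\delta}. \tag{8}$$

Assume $\mathcal D>0$, and let $\phi$ attain it with $\pi_0(\phi)=0$. For small $\eta>0$, put $\pi_0'=(1+\eta\phi)\pi_0$. Then $\pi_i'\propto(1+\eta\phi)\pi_i$ and $Q'=(1+\eta\mathcal D)Q$. In this proof, implied constants may depend on the instance.

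Fix $i\ge1$ and set
$$\psi=(I+P_i)^{-1}\phi,\qquad J(x,y)=\pi_i(x)P_i(x,y),\qquad \Gamma=\mathrm{diag}(1+\eta\psi).$$
The matrix $\Gamma J\Gamma$ is symmetric and positive semidefinite, with row sums $\pi_i(1+\eta\phi+\eta^2\psi P_i\psi)$. Multiply it by $1-\kappa\eta^2$, where $\kappa>\|\psi\|_\infty^2$. Then add a nonnegative diagonal of size $O(\eta^2)$ to make the row sums exactly $\pi_i(1+\eta\phi)$. Normalizing the rows gives a $\pi_i'$-reversible chain $P_i'$ with nonnegative spectrum. For small $\eta$, the new instance satisfies (1).

A positive semidefinite matrix with no zero row has a positive diagonal, so $P_i(x,x)>0$. Hence
$$P_i'(x,y)=P_i(x,y)\bigl(1+\eta(\psi(y)-P_i\psi(x))+O(\eta^2)\bigr).$$
Averaged over $x\sim\pi_i$, the Fisher information of one step is
$$\langle\psi,(I-P_i^2)\psi\rangle_{\pi_i}=\langle\phi,(I-P_i)(I+P_i)^{-1}\phi\rangle_{\pi_i}\le\mathcal E_i(\phi)\le1 .$$
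For a draw from $\pi_0$ it is $\mathbb V_0(\phi)\le1$. So the left side of (8) is at most $N^{\rm eq}(\eta^2/2+O(\eta^3))$. Choose $\eta\mathcal D=2\varepsilon/(1-2\varepsilon)$. Then no output is accurate for both instances, and the lower bound follows.

For an algorithm with boundedly many steps, the $\chi^2$ divergence between the two transcripts is at most $\eta^2N^{\rm eq}+O(\eta^3)$. If $\hat Q$ is unbiased, Cauchy–Schwarz gives $(\eta\mathcal DQ)^2\le\mathbb V[\hat Q]\,\chi^2$. Letting $\eta\to0$ proves the last claim.

Finally, by Theorem 2.2 each tour of a calibrated batch adds at most $8$ to $N^{\rm eq}$. The steps after a failure of (7) number $o(\varepsilon^{-2})$ in expectation, and each adds at most $1/\min_{i,x}\pi_i(x)$. The bound for TourGibbs now follows from Step 6 above. ∎

### A.5 A lower bound for all algorithms

Call $P_i$ a *heat-bath chain* if it picks a random partition of $\Omega$, independently of the state, and resamples from $\pi_i$ within the current cell. This covers $P_0$, Glauber dynamics, and the chains of Theorem 3.2(b).

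**Lemma A.1.** Consider an instance of heat-bath chains satisfying (1). Let $\phi\ge0$ be a nonincreasing function of $H$ with $\pi_0(\phi)\le1$ and $d=\pi_\ell(\phi)-\pi_0(\phi)\ge2$. Suppose that, for every $i$ and every state, the variance of $\phi$ in the chosen cell has expectation at most $1$. Put $\eta=5\varepsilon/d$.

Assume either that the chains are those of Theorem 3.2(b), or that $(1+\eta\max\phi)\max_i\tau_i\le T$. Then every valid algorithm takes at least $\frac{d^2}{25\varepsilon^2}\ln\frac1{2.4\delta}$ expected steps.

**Proof.** Let $\pi_0'\propto(1+\eta\phi)\pi_0$, and let $P_i'$ be the heat-bath chain for $\pi_i'$ with the same partitions. Then
$$\frac{Z_i'}{Z_i}=\frac{1+\eta\pi_i(\phi)}{1+\eta\pi_0(\phi)} .$$
This ratio is nondecreasing in $i$, so the grid remains fine.

The chains of Theorem 3.2(b) keep their relaxation times. In general, $\mathbb V_i(h)$ is the squared $L^2(\pi_i)$ distance from $h$ to the constants. Likewise $\mathcal E_i(h)$ is its mean squared distance to the functions that are constant on cells. So the tilt multiplies $\tau_i$ by at most $1+\eta\max\phi$. In both cases the new instance satisfies (1).

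Since $\eta\le\frac58$, we have $Q'/Q\ge1+3\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. For any distribution $\nu$ and $\nu'\propto(1+\eta\phi)\nu$,
$$\mathrm{KL}(\nu\|\nu')\le\chi^2(\nu\|\nu')=\eta^2\,\nu\Bigl(\frac{(\phi-\nu(\phi))^2}{(1+\eta\phi)(1+\eta\nu(\phi))}\Bigr)\le\eta^2\,\mathbb V_\nu(\phi).$$
By convexity, every step from every state has divergence at most $\eta^2$. Now apply (8). ∎

### A.6 Proof of Theorem 3.2

Number the values of $H$ in decreasing order, and let $\xi(x)$ be the number of $H(x)$. For $i<j$, the ratio $\pi_j/\pi_i$ is an increasing function of $\xi$. Let $y_i$ be the smallest median of $\xi$ under $\pi_i$. For a window $[s,t]$, put
$$\rho_i[s,t]=\frac{\min\{\pi_i(\xi\le s),\ \pi_i(\xi\ge t)\}}{\tau_i},$$
so that its price is $p[s,t]=\min_i\rho_i[s,t]^{-1/2}$.

**Part (a).** Suppose $\mathcal E_i(\phi)\le1$ for all $i$, so that $\mathbb V_i(\phi)\le\tau_i$. Let $o_{ij}$ be the total mass of the measure $\min\{\pi_i/\tau_i,\pi_j/\tau_j\}$. The triangle inequality in $L^2$ of this measure gives
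$$|\pi_i(\phi)-\pi_j(\phi)|\le2/\sqrt{o_{ij}} .$$
For every level $s$ we have $o_{ij}\ge\min\{\rho_i[s,s],\rho_j[s,s]\}$. To see this, let $i<j$. By monotonicity of the ratio, either $\pi_i/\tau_i$ is the smaller measure on all of $\{\xi\ge s\}$, or $\pi_j/\tau_j$ is the smaller on all of $\{\xi\le s\}$.

Take optimal windows, with prices $p_1,\dots,p_m$, and the chains attaining these prices. Prepend $[y_0,y_0]$ with chain $0$ and $p_0=\sqrt2$. Append $[y_\ell,y_\ell]$ with chain $\ell$ and $p_{m+1}=\sqrt{2\tau_\ell}$. Consecutive windows share a level, so
$$\pi_\ell(\phi)-\pi_0(\phi)\le\sum_{k=0}^m2\max\{p_k,p_{k+1}\}\le4\mathcal L+6\sqrt{\tau_\ell}.$$

**Parts (b) and (c).** We may assume $y_0<y_\ell$. We build a test function from thresholds.

*Step 1: blocks.* Call $[s,t]$, with $s<t$, *narrow* if some $i$ satisfies
$$\min\{\pi_i(\xi\le s),\ \pi_i(\xi\ge t)\}>\tfrac1{15}\,\pi_i(s<\xi<t),$$
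and *wide* otherwise. Every unit window $[c,c+1]$ is narrow, and a window containing a wide one is wide.

Put $s_0=y_0$. Until $y_\ell$ is reached, let $s_k$ be the largest $t\le y_\ell$ for which $[s_{k-1},t]$ is narrow. Let $[c_k,c_k+1]$ be the most expensive unit window inside the block $[s_{k-1},s_k]$, and let $a_k$ be its price.

*Step 2: $\mathcal L\le8\sum_ka_k$.* Write the $k$th block as $[s,t]$, and let $i$ witness its narrowness. For $s\le c<t$, let $j=j(c)$ attain the price of $[c,c+1]$. If $j\ge i$, monotonicity of $\pi_j/\pi_i$ gives
$$\pi_j(\xi\ge t)\ge\tfrac1{16}\pi_j(\xi>s)\ge\tfrac1{16}\pi_j(\xi>c),$$
so $p[c,t]\le4a_k$. If $j\le i$, symmetrically $p[s,c+1]\le4a_k$.

Split the block at the first $c$ with $j(c)\ge i$, taking $c=t$ if there is none. This gives at most two nontrivial windows, each of price at most $4a_k$.

*Step 3: geometric tails.* The window $[c_k,c_{k+2}+1]$ contains $[s_k,s_{k+1}+1]$, which is wide. Keep the even or the odd indices, whichever have the larger sum of $a_k$, and renumber. Now $\sum_ka_k\ge\mathcal L/16$, and every $[c_k,c_{k+1}+1]$ is wide.

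If $c_k\ge y_i$, then $\pi_i(\xi\le c_k)\ge\frac12$. The definitions of price and of wideness then give
$$a_k^2\,\pi_i(\xi>c_k)\le\tau_i,\qquad \pi_i(\xi>c_{k+1})\le\tfrac1{16}\pi_i(\xi>c_k). \tag{9}$$
If $c_k<y_i$, the same holds for the lower tails $\pi_i(\xi\le c_k)$, with $k-1$ in place of $k+1$.

*Step 4: peaks.* Call $k$ a *peak* if $a_{k'}\le2^{|k-k'|}a_k$ for all $k'$. For any $k$, a maximizer $k^*$ of $k'\mapsto a_{k'}2^{-|k-k'|}$ is a peak, by the triangle inequality. It satisfies $a_k\le2^{-|k-k^*|}a_{k^*}$. Hence the peaks carry at least a third of $\sum_ka_k$. Define
$$\phi=\tfrac13\sum_{k\text{ peak}}a_k\,\mathbf 1\{\xi>c_k\}.$$
As a function of the level, $\phi(y_0)=0$ and $\phi(y_\ell)\ge\mathcal L/144$.

*Step 5: variances.* Fix $i$. With sums over peaks,
$$3(\phi-\phi(y_i))=\sum_{c_k\ge y_i}a_k\mathbf 1\{\xi>c_k\}-\sum_{c_k<y_i}a_k\mathbf 1\{\xi\le c_k\}.$$
Apply (9) and the peak property at the first peak in the first sum. The $L^2(\pi_i)$ norm of that sum is at most $\sqrt{\tau_i}\sum_{r\ge0}2^r4^{-r}=2\sqrt{\tau_i}$. The second sum obeys the same bound, and the two have disjoint supports. So
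$$\|\phi-\phi(y_i)\|_{L^2(\pi_i)}\le\sqrt{\tau_i}\qquad\text{for all }i.$$
It follows that $\mathbb V_i(\phi)\le\tau_i$, that $\pi_0(\phi)\le1$, and that
$$d=\pi_\ell(\phi)-\pi_0(\phi)\ge\mathcal L/144-2\sqrt{\tau_\ell}.$$
The chains in (b) have $\mathcal E_i=\mathbb V_i/\tau_i$, which proves (b). Under the hypothesis of (c), $d\ge\mathcal L/288\ge2$, and Lemma A.1 applies. ∎

### A.7 Proofs for the examples

**Proof of Proposition 3.3.** Apply (4) to the function $s$, omitting the term of $f_0$. The remaining terms add up to the change in the mean of $s$ between inverse temperatures $\beta_1/2\le\frac12$ and $1$. In absolute value this is at least
$$\frac1{1+\sqrt e}-\frac1{1+e}>\frac1{10}.$$
For $i\ge1$ we have $\mathcal E_i(s)\le1/(4\tau)$. So each term is at most its $\sigma_{\rm rel}$ divided by $2\sqrt\tau$, which proves the first claim.

Each value of $s$ has probability at least $\frac14$ at every temperature. Hence the variance of $\phi(\cdot,s)$ under $\pi_i'$ is at most $4\mathcal E_i(\phi)$. Similarly $\pi_0'(\phi(\cdot,s)^2)\le2\pi_0(\phi^2)$. Applying (3) with $T=1$ to each $\phi(\cdot,s)$ gives (3) with $T=4$.

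Now suppose all $\mathcal E_i(\phi)\le1$. The mean of each $\phi(\cdot,s)$ changes by at most $2\mathcal D'$ between the endpoints. The two means under $\pi_0'$ differ by at most $2$, since $\mathbb V_0(\phi)\le1$. The law of $s$ changes by less than $\frac14$. Therefore $\mathcal D\le2\mathcal D'+1$. ∎

**Proof of Proposition 3.4.** Let $\gamma=\frac m2\tanh(\beta_\ell/2)$. By Griffiths' inequality, each edge disagrees with probability at most $1/(1+e^{\beta_\ell})$ under $\pi_\ell$. So $\pi_\ell(H)\le m/2-\gamma$, whereas $\pi_0(H)=m/2$. Put
$$\phi=\frac1\Delta\Bigl(\frac m2-\frac\gamma2-H\Bigr)_+ .$$
One spin flip changes $\phi$ by at most $1$, and $\pi_\ell(\phi)\ge\gamma/(2\Delta)$ by Jensen's inequality. By the bounded differences inequality,
$$\pi_0(\phi^2)\le m^2e^{-\gamma^2/(4m\Delta)}\le1$$
for large $m$. Thus $d=\Omega(m)$ and $\eta\max\phi=O(\varepsilon)$, with constants depending on $\beta_\ell$ and $\Delta$. Lemma A.1 applies. ∎
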